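\documentclass[12pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Sorting Teams and Learning about Competence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A firm divides its workers into teams and sees whether each team's project passes. It wants to learn one unknown state, such as an expert's competence. Verdicts are independent given the state, passes are more likely in higher states, and higher-ranked workers raise the odds ratio of a verdict. We show that assortative matching is the most informative assignment of every workforce if and only if four ratios, computed from exchanges of adjacent ranks, are nondecreasing in the state. With two states the comparison is in the Blackwell order. With more it covers all single-crossing decisions with finitely many actions. When a project passes only if all its tasks succeed, the criterion gives the exact outside accuracy up to which every concentration of an expert's tasks improves learning. With finitely many competence levels, this cutoff falls to the average of the two lowest as projects grow. Some restriction on decisions is needed. If the outside provider is imperfect and competence levels outnumber the expert's tasks, no two divisions of her workload are Blackwell comparable.
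\end{abstract}

\section{Introduction}\label{sec:intro}

A firm has three projects of four tasks each and a newly hired expert with time for six tasks. An outside provider will do the other six. The firm could give the expert two tasks in every project. It could give her three, two and one, or it could hand her one whole project and half of another. Afterwards it will learn which projects passed and decide whether to keep her. Can it rank these plans before it knows how good she has to be?

\citet{KL2026} compare the two ends of such a list, one project done entirely by the expert and many projects with one of her tasks in each. Their question is a case of a more general one. Concentrating the expert's tasks puts like with like, which is assortative matching. Since \citet{Becker1973} we have known when assortative matching maximizes output. The technology must be supermodular, and it is enough to check exchanges between workers of adjacent ranks. When does assortative matching maximize what the firm learns?

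We give a necessary and sufficient condition for projects that pass or fail. Teams can have any size. We assume that there is one ordered unknown state, that verdicts are independent given the state, that a pass is good news, and that higher-ranked workers make the verdict more diagnostic. The technology is otherwise arbitrary. Sorting two teams changes the probability that both pass and the probability that at least one passes. Each change is divided by the probabilities of two outcomes, which gives four ratios. Theorem~\ref{thm:main} says that assortative matching is the most informative assignment of every workforce exactly when these ratios are nondecreasing in the state for every exchange of adjacent ranks. With two states it is then best for every decision. With more states it is best for every finite single-crossing decision, including whether to keep the expert.

Why should adjacent ranks be enough? For output one adds up the inequalities for small exchanges and cancels the teams that appear on both sides. The Blackwell order does not permit cancellation. We show that the comparison of two pairs of verdicts reduces to two inequalities which can be multiplied across exchanges.

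For the firm with the new expert, the theorem says when a more unequal division of her tasks is always more informative. Suppose that a project passes only if all its tasks succeed and that her accuracy is $\ell$ or $h$. Concentration helps at every project size if and only if the provider's accuracy is at most $(\ell+h)/2$. We give the exact cutoff for each size. If $\ell=2/5$ and $h=4/5$, and the provider's accuracy is $3/5$, the three plans above are listed in increasing Blackwell order. If there are seven possible accuracies, all at least $3/5$, the same ranking holds for the decision to keep her, although no two of the plans are Blackwell comparable.

\section{Related literature}\label{sec:literature}

\citet{KL2026} find, for two competence levels, the outside reliability up to which a bundled project Blackwell dominates separate projects. They show that a third level makes the two incomparable at every positive, imperfect reliability. Their dominant assignment has a single informative verdict, so dominance depends only on the extreme posteriors, as in \citet{Wu2023}. Ours has many verdicts, and the probabilities of intermediate reports matter. Their cutoff for two tasks is the case $n=2$ of Corollary~\ref{cor:cutoff}. \citet{Meyer1994} studies how a worker's time should be divided among teams for the sake of learning. Her outputs are continuous and several abilities are unknown, so neither model contains the other.

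The conditions under which sorting maximizes output go back to \citet{Lorentz1953} and \citet{Becker1973}, and \citet{Kremer1993} applies them to projects that need every task to succeed. We borrow from this tradition the plan of sorting two teams at a time and cutting an exchange into small ones. \citet{AndersonSmith2010} show that learning about each partner's type can overturn assortative matching even when output is supermodular. \citet{ChadeEeckhout2018} match experts who bring signals to their team's decision and find a reason to diversify teams. \citet{FMV2011} study how moral hazard affects sorting within a firm. These papers evaluate a matching by a given objective. We ask when one matching is preferred for a whole class of decisions about a common state.

With many states we use a comparison in the spirit of \citet{Lehmann1988}. \citet{Jewitt2007} relates Lehmann's order to Blackwell comparisons on pairs of states, and \citet{QuahStrulovici2009} extend it to a class of payoffs that includes the usual single-crossing ones. Lemma~\ref{lem:many} adapts their arguments. \citet{ChengKim2026} give local conditions for a measure of information to respect the Blackwell and Lehmann orders. Our local conditions concern the technology that produces the reports. On the failure of cancellation for independent experiments, see \citet{MPST2021}.

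\section{Teams and project outcomes}\label{sec:model}

The unknown state $\theta$ lies in a set $\Theta\subset\mathbb R$ with at least two elements. A team has $n\geq2$ positions. The workers in each position have ranks in a finite set of consecutive integers, so a team is a vector $a=(a_1,\ldots,a_n)$. Its project passes with probability $P(a,\theta)\in(0,1)$. Verdicts are independent across teams given $\theta$.

A \emph{workforce} consists of $m$ workers for each position, for some $m\geq2$. An \emph{assignment} divides it into $m$ teams. The firm knows the assignment and sees each team's verdict. The \emph{assortative} assignment puts the highest-ranked worker in each position on the first team, the next highest on the second, and so on.

For states $L<H$, the odds ratio of team $a$ is
\[
\omega(a)=\frac{P(a,H)/[1-P(a,H)]}{P(a,L)/[1-P(a,L)]}.
\]
It is the factor by which the posterior odds on $H$ after a pass exceed those after a failure.

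\begin{assumption}\label{ass:rank}
For all states $L<H$, the odds ratio $\omega(a)$ is at least one and is nondecreasing in each $a_i$.
\end{assumption}

Thus a pass is good news, and a higher-ranked worker widens the gap between good and bad news. She need not make a pass more likely. In Section~\ref{sec:concentration} the expert ranks above the provider even when the provider is more accurate.

After seeing the verdicts the firm chooses an action $d$ from a finite set $\{0,\ldots,D\}$ and receives $u(d,\theta)$. The decision is \emph{single crossing} if, for $d'>d$ and $\theta'>\theta$,
\[
u(d',\theta)>u(d,\theta)\quad\Longrightarrow\quad u(d',\theta')\geq u(d,\theta').
\]
Choosing between the expert and a supplier of known accuracy is one example. Every payoff with increasing differences is another.

Write $M\succeq M'$, and call assignment $M$ \emph{at least as informative} as $M'$, if the following holds. For every single-crossing decision and every randomized rule based on the verdicts of $M'$, some randomized rule based on the verdicts of $M$ has at least as high an expected payoff in every state. The firm then weakly prefers $M$ whatever its prior.

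For two fixed states $L<H$ and a function $p$ of the state, put $\lambda_t(p)=p(H)-t\,p(L)$. Let
\begin{equation}
\Phi_M(t)=\max_E\ \lambda_t\bigl(\Pr(E\mid\cdot\,)\bigr),\qquad t\geq0,
\label{eq:testing}
\end{equation}
where $E$ ranges over events determined by the verdicts of $M$. By \citet{Blackwell1953}, a state-independent randomized rule, or garbling, turns the verdicts of $M$ into those of $M'$ in both states if and only if $\Phi_M\geq\Phi_{M'}$. Consider the decision with $u(0,\theta)=0$ and with $u(1,\theta)$ equal to $-1$ for $\theta\leq L$ and to $1$ otherwise. If $M\succeq M'$, every test based on $M'$ is matched by one based on $M$ that accepts no more often at $L$ and no less often at $H$. Hence $M\succeq M'$ implies Blackwell dominance on every pair of states. When there are only two states, $\succeq$ is the Blackwell order.

\section{When does sorting improve learning?}\label{sec:sorting}

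\subsection{A two-team benchmark}\label{sec:two}

To \emph{sort} teams $a$ and $b$ is to replace them by their coordinatewise maximum $a\vee b$ and minimum $a\wedge b$. Suppressing the state, write
\[
x=P(a),\qquad y=P(b),\qquad X=P(a\vee b),\qquad Y=P(a\wedge b).
\]
Sorting changes the probability of two passes by $G_2$ and the probability of at least one pass by $G_1$, where
\[
G_2=XY-xy,\qquad G_1=(1-x)(1-y)-(1-X)(1-Y).
\]
Expected output changes by $G_1+G_2$. Information depends on the four ratios
\begin{equation}
\frac{G_2}{XY},\qquad
\frac{G_2}{X(1-Y)},\qquad
\frac{G_1}{(1-X)Y},\qquad
\frac{G_1}{(1-X)(1-Y)}.
\label{eq:ratios}
\end{equation}
The denominators are the probabilities of the four reports from the sorted teams, from the best news to the worst.

\begin{proposition}\label{prop:two}
Under Assumption~\ref{ass:rank}, $(a\vee b,\,a\wedge b)\succeq(a,b)$ if and only if the four ratios in \eqref{eq:ratios} are nondecreasing in $\theta$. In that case, sorting $a$ and $b$ within any assignment gives one that is at least as informative.
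\end{proposition}

Each ratio belongs to a firm that is just indifferent after one of the four reports. If it is indifferent after one of the two better reports, it can act only when both projects pass, and so it cares about $G_2$. If it is indifferent after one of the two worse reports, it can act unless both fail, and so it cares about $G_1$. When these four firms favor sorting, all firms do.

\subsection{Any number of teams}\label{sec:main}

Let $\mathbf 1_i$ be the $i$th unit vector. An \emph{adjacent exchange} sorts two teams of the form $z+\mathbf 1_i$ and $z+\mathbf 1_j$ with $i\neq j$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:rank}, the following statements are equivalent.
\begin{enumerate}
\item[(i)] In every workforce, the assortative assignment is at least as informative as every other assignment.
\item[(ii)] Sorting any two teams in any assignment gives an assignment that is at least as informative.
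\item[(iii)] For every adjacent exchange, the four ratios in \eqref{eq:ratios} are nondecreasing in $\theta$.
\end{enumerate}
\end{theorem}

An assignment has $2^m$ possible reports, and the number of assignments grows faster still. Condition (iii) does not involve $m$.

The main step is from (iii) to (ii). A large exchange can be cut into adjacent ones, but these use workers of intermediate ranks whom the firm may not employ. Combining them shows only that sorting helps when some extra teams are observed under both assignments. To remove the extra teams, define
\begin{equation}
e=\frac{xy}{XY},\qquad
f=\frac{(1-x)(1-y)}{(1-X)(1-Y)},\qquad
F_\omega(s)=\min\Bigl\{s,\ 1+\frac{s-1}{\omega}\Bigr\}.
\label{eq:ef}
\end{equation}
For states $L<H$, the four ratios are no smaller at $H$ than at $L$ exactly when
\begin{equation}
e(H)\leq F_\omega\bigl(e(L)\bigr)
\quad\text{and}\quad
f(L)\leq F_\omega\bigl(f(H)\bigr),
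\qquad\text{where }\omega=\omega(a\wedge b).
\label{eq:mult}
\end{equation}
The numbers $e$ and $f$ multiply across adjacent exchanges. Moreover $F_\omega(s)F_\omega(s')\leq F_\omega(ss')$, and $F_\omega$ falls as $\omega$ rises. The inequalities for the small exchanges therefore imply those for the large one.

Suppose now that all positions use the same ranks, that $P$ is symmetric, and that workers can change positions. List one team in increasing order and another in decreasing order. Then $\max\{a_i,b_i\}\geq\min\{a_j,b_j\}$ for all $i$ and $j$, so sorting puts the $n$ highest of the $2n$ workers together. By repeating this step, we see that under (iii) a most informative assignment groups the $n$ highest workers, then the next $n$, and so on.

\subsection{A smooth technology}\label{sec:smooth}

Let ranks now vary in open intervals, with $P$ twice continuously differentiable in $a$. Workforces remain finite. For $i\neq j$ put
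\[
O=\frac{P}{1-P},\qquad
A_{ij}=\frac{\partial^2\log P}{\partial a_i\,\partial a_j},\qquad
B_{ij}=-\frac{\partial^2\log(1-P)}{\partial a_i\,\partial a_j}.
\]

\begin{corollary}\label{cor:smooth}
Suppose Assumption~\ref{ass:rank} holds.
\begin{enumerate}
\item[(a)] The assortative assignment is at least as informative as every other in every workforce if and only if
\[
A_{ij},\qquad O A_{ij},\qquad B_{ij}/O,\qquad B_{ij}
\]
are nondecreasing in $\theta$ at every team and for all $i\neq j$.
\item[(b)] Suppose that, for some pair of states, $\omega$ has positive derivatives in two positions $i\neq j$ at a team $z$. For all small $\varepsilon>0$, the pair $(z+\varepsilon\mathbf 1_i,\,z+\varepsilon\mathbf 1_j)$ is not at least as informative as the sorted pair.
\end{enumerate}
\end{corollary}

Part (a) is the counterpart for information of Becker's cross-partial condition. Part (b) marks a difference between the two problems. Reversing Becker's condition makes mixed teams best for output. With strictly increasing odds ratios as in (b), no technology makes mixing similar workers best for every decision.

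There may be no best assignment. Let $\log O=z_0+\theta(a_1+a_2)$, with positive ranks and states. Then $OA_{12}=-\theta^2P^2$ is strictly decreasing in $\theta$, so small exchanges fail the test in Proposition~\ref{prop:two}. By part (b) the sorted and unsorted pairs are then incomparable.

\section{Assigning complementary tasks}\label{sec:oring}

\subsection{A ranked workforce}\label{sec:kremer}

Return to finitely many ranks and take the technology of \citet{Kremer1993}. A worker of rank $s$ completes a task correctly with probability $q_s(\theta)\in(0,1)$, any worker can fill any position, and $P(a,\theta)=\prod_i q_{a_i}(\theta)$.

\begin{corollary}\label{cor:kremer}
Suppose each $q_s$ is nondecreasing in $\theta$, and each ratio $q_{s+1}/q_s$ is at least one and nondecreasing in $\theta$. Grouping the $n$ highest workers, then the next $n$, and so on is at least as informative as every other division into teams of $n$.
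\end{corollary}

For example, let $\theta\geq0$ measure how well a training program works, and let a worker with $s$ weeks of training have accuracy $r+s\theta\in(0,1)$. The firm learns most about the program by putting its best-trained workers together.

This is also the assignment that maximizes expected output in every state. Suppose there are two states and the firm forms teams afresh each period. It earns a fixed amount per pass and takes other decisions whose payoffs depend only on those decisions and the state. Sorting in every period is then optimal at any discount factor. Given any other policy, the firm can sort and garble each period's verdicts into those the policy would have produced after the simulated history. Its other decisions have the same distribution in each state, and its expected output is no lower.

\subsection{Concentrating the expert's tasks}\label{sec:concentration}

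We now turn to the model of \citet{KL2026}. The state is the expert's accuracy $q$, which lies in a set $Q\subset(0,1)$ with at least two elements. Each outside task succeeds with known probability $r\in(0,1)$. An \emph{allocation} $k=(k_1,\ldots,k_m)$ gives the expert $k_i\in\{0,\ldots,n\}$ tasks in project $i$, which passes with probability
\[
q^{k_i}r^{\,n-k_i}.
\]
Her workload is $W=\sum_i k_i$. Bundled and separate projects are the allocations $(n,0,\ldots,0)$ and $(1,\ldots,1)$, since a project without the expert reveals nothing.

Of two allocations with the same workload and number of projects, $k$ \emph{majorizes} $k'$ if, for every $j$, the $j$ largest entries of $k$ sum to at least as much as those of $k'$. Put
\[
\gamma(q)=\frac{(q-r)^2}{1-q^2r^{\,n-2}}.
\]

\begin{proposition}\label{prop:major}
For $n\geq2$ and $0<r<1$, the following statements are equivalent.
\begin{enumerate}
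\item[(i)] For every number of projects, $k\succeq k'$ whenever $k$ majorizes $k'$.
\item[(ii)] $(2,0)\succeq(1,1)$.
\item[(iii)] The function $\gamma$ is nondecreasing on $Q$.
\end{enumerate}
Conversely, fix $r$, $Q$, and allocations $k$ and $k'$ with the same workload and number of projects. If $k$ does not majorize $k'$, then $k\succeq k'$ fails for all sufficiently large $n$.
\end{proposition}

The first step toward concentration is thus the hardest. If it is safe to merge two isolated tasks, every further concentration is safe too. The firm should then fill whole projects with the expert's tasks and put the remainder in a single project.

\begin{corollary}\label{cor:cutoff}
Let $Q$ be finite, with two lowest elements $\ell<h$. The statements in Proposition~\ref{prop:major} hold if and only if $r\leq r_n^*$, where $r_n^*$ is the unique solution in $(\ell,h)$ of
\begin{equation}
\left(\frac{h-r}{r-\ell}\right)^2=\frac{1-h^2r^{\,n-2}}{1-\ell^2r^{\,n-2}}.
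\label{eq:cutoff}
\end{equation}
The cutoff decreases strictly with $n$ and converges to $(\ell+h)/2$. If $Q$ is an interval, the statements hold if and only if $r\leq\inf Q$.
\end{corollary}

For finite $Q$, $r\leq(\ell+h)/2$ and a given workload, the information order is therefore exactly the majorization order once projects are large enough.

With $Q=\{2/5,4/5\}$, the cutoff is about $0.64$ for two tasks and $0.61$ for four, and it tends to $0.6$. The per-task cutoff for full bundling against full separation tends instead to $h=0.8$ \citep[Corollary~1]{KL2026}. At $r=0.7$ and large $n$, moving all the way from separate projects to a bundle helps every firm, while taking only the first step hurts some.

Concentration weakly raises expected output at every $r$, since $q^kr^{n-k}$ is convex in $k$. Supermodular output is thus not sufficient for sorting to improve learning. Nor is it necessary. Suppose a project passes whenever at least one task succeeds. Exchanging passes with failures, and reversing the order of states and actions, gives the present model with accuracies $1-q$ and $1-r$. For an interval $Q$, concentration then always improves learning exactly when $r\geq\sup Q$. It lowers expected output whenever $q\neq r$.

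\subsection{Many competence levels and unrestricted decisions}\label{sec:rigid}

Could some of these comparisons hold for all decisions when there are many competence levels? \citet{KL2026} rule this out for bundled and separate projects. It fails for every pair of allocations with the same workload.

\begin{proposition}\label{prop:rigid}
Let $0<r<1$, let $k$ and $k'$ have the same workload $W\geq1$, and let $Q$ have more than $W$ elements. If one garbling turns the verdicts of $k$ into those of $k'$ at every $q\in Q$, then the positive entries of $k$ and $k'$ agree up to order.
\end{proposition}

A dominant allocation cannot spread the expert over more projects, because its best report would then be too rare. It cannot spread her over fewer either. A garbling is an identity between polynomials in $q$, and evaluating the identity at complex values of $q$ gives the opposite bound.

\section{Conclusion}\label{sec:conclusion}

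When projects pass or fail and workers can be ranked by how diagnostic they make a verdict, exchanges of adjacent ranks determine whether assortative matching is best for learning. For an expert whose tasks complement a provider's, the test reduces to merging two isolated tasks. If the provider is no more accurate than the least able expert, the same assignment maximizes output and best informs the decision to keep her.

The criterion concerns one unknown state and binary verdicts. It does not cover a firm that must learn several abilities separately or that observes graded output. Nor does it say which assignment a particular firm should choose when the test fails.

\appendix
\section{Proofs}\label{app:proofs}

\begin{lemma}\label{lem:pair}
Suppose Assumption~\ref{ass:rank} holds, and fix states $L<H$. The sorted pair Blackwell dominates the unsorted pair on $\{L,H\}$ if and only if each ratio in \eqref{eq:ratios} is at least as large at $H$ as at $L$.
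\end{lemma}

\begin{proof}
Let $\Phi$ and $\Psi$ be the functions \eqref{eq:testing} for the sorted and unsorted pairs. The maximum in \eqref{eq:testing} is attained by including the reports with likelihood ratio above $t$ and excluding those with ratio below $t$.

Let $t_{11},t_{10},t_{01},t_{00}$ be the likelihood ratios of the sorted reports, where the first digit is the verdict of $a\vee b$ and $1$ denotes a pass. Write $\omega=\omega(a\wedge b)$. Then
\begin{equation}
t_{10}=\frac{t_{11}}{\omega},\qquad
t_{01}=\frac{t_{11}}{\omega(a\vee b)}=\omega\,t_{00},
\qquad\text{so}\qquad
t_{11}\geq t_{10}\geq t_{01}\geq t_{00}.
\label{eq:order}
\end{equation}
If a report has probability $p$ and ratio $t=p(H)/p(L)$, then $\lambda_t(G)\geq0$ exactly when $G/p$ is at least as large at $H$ as at $L$. The four conditions therefore say that
\begin{equation}
\lambda_t(G_2)\geq0\ \text{ for }t\in\{t_{11},t_{10}\},
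\qquad
\lambda_t(G_1)\geq0\ \text{ for }t\in\{t_{01},t_{00}\}.
\label{eq:four}
\end{equation}

At $t_{11}$ and $t_{10}$ we have $\Phi(t)=\lambda_t(XY)$ and $\Psi(t)\geq\lambda_t(xy)$. At $t_{01}$ and $t_{00}$ we have $\Phi(t)=\lambda_t(1-(1-X)(1-Y))$ and $\Psi(t)\geq\lambda_t(1-(1-x)(1-y))$. Thus $\Phi\geq\Psi$ implies \eqref{eq:four}.

Now assume the four conditions. Let $s_{11},s_{10},s_{01},s_{00}$ be the likelihood ratios of the unsorted reports, with the verdict of $a$ first. The first condition gives $s_{11}\leq t_{11}$ and the fourth gives $s_{00}\geq t_{00}$. Since $\omega(a)$ and $\omega(b)$ are at least $\omega$,
\[
t_{01}=\omega\,t_{00}\leq\omega(a)\,s_{00}=s_{10}=\frac{s_{11}}{\omega(b)}\leq\frac{t_{11}}{\omega}=t_{10}.
\]
The same bounds hold for $s_{01}$. In particular $s_{00}\leq t_{10}$ and $s_{11}\geq t_{01}$. Hence
\[
\Psi(t)=
\begin{cases}
\max\{0,\ \lambda_t(xy)\},&t\geq t_{10},\\
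\max\{1-t,\ \lambda_t(1-(1-x)(1-y))\},&t\leq t_{01}.
\end{cases}
\]
As $\Phi(t)\geq\max\{0,1-t\}$, condition \eqref{eq:four} gives $\Psi\leq\Phi$ at $t_{00},t_{01},t_{10}$ and $t_{11}$. Also $\Psi(0)=\Phi(0)=1$. Between consecutive points of these five, $\Phi$ is affine and $\Psi$ is convex. Beyond $t_{11}$ both vanish. Thus $\Psi\leq\Phi$ everywhere.
\end{proof}

The next lemma uses the quantile construction of \citet{Lehmann1988} and an argument of \citet{QuahStrulovici2009} for replacing a decreasing plan of action by a constant one. We give the proof because the unsorted reports need not have monotone likelihood ratios.

\begin{lemma}\label{lem:many}
Suppose Assumption~\ref{ass:rank} holds. If the sorted pair Blackwell dominates the unsorted pair on every two states, then $(a\vee b,\,a\wedge b)\succeq(a,b)$.
\end{lemma}

\begin{proof}
Number the sorted reports $11,10,01,00$ as $0,1,2,3$, and add an independent uniform draw from $(0,1]$ to obtain a variable $T$. Its distribution function $\Gamma_\theta$ is continuous and strictly increasing on $[0,4]$. By \eqref{eq:order} and the Neyman--Pearson lemma, for any $L<H$ the event $\{T\leq\tau\}$ has the largest probability at $H$ among tests with the same probability at $L$.

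Fix a single-crossing decision and a rule for the unsorted pair. Let $\beta_d(\theta)$ be the probability that the rule chooses an action of at least $d$, and put $\tau_d(\theta)=\Gamma_\theta^{-1}(\beta_d(\theta))$. For $L<H$, Blackwell dominance provides a test based on $T$ with probabilities $\beta_d(L)$ and $\beta_d(H)$. Hence $\Gamma_H(\tau_d(L))\geq\beta_d(H)$, or $\tau_d(H)\leq\tau_d(L)$. Also $\tau_d(\theta)$ is nonincreasing in $d$. It follows that
\[
\delta(\tau,\theta)=\#\{d\in\{1,\ldots,D\}:\tau\leq\tau_d(\theta)\}
\]
is nonincreasing in $\theta$, and that in state $\theta$ the action $\delta(T,\theta)$ has the same distribution as the action of the given rule.

Fix $\tau$. We claim that some single action is at least as good as $\delta(\tau,\theta)$ in every state $\theta$. The plan $\delta(\tau,\cdot)$ takes values $d_1>d_2>\cdots$ on consecutive sets of states $I_1<I_2<\cdots$. Suppose it takes at least two values. If $u(d_1,\theta)>u(d_2,\theta)$ for some $\theta\in I_1$, single crossing makes $d_1$ at least as good as $d_2$ throughout $I_2$, and we use $d_1$ on both sets. Otherwise $d_2$ is at least as good as $d_1$ throughout $I_1$, and we use $d_2$ on both. The new plan is nonincreasing, is no worse in any state, and takes one value fewer. Induction proves the claim.

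Let $d^*(\tau)$ be the smallest such action. The set of $\tau\in(0,4]$ at which a given action fails to qualify is a union of half-open intervals, and any union of nondegenerate intervals is a Borel set. So $d^*$ is measurable. The rule $d^*(T)$ does at least as well as the given rule in every state.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
The relation $\succeq$ implies Blackwell dominance on every pair of states, so Lemma~\ref{lem:pair} gives necessity. Lemmas~\ref{lem:pair} and~\ref{lem:many} give sufficiency. Within a larger assignment, the verdicts of the other teams are independent of these two given the state, and sorting leaves their distribution unchanged. For each realization of those verdicts, replace the rule used on the unsorted pair by one on the sorted pair that does at least as well in every state. Averaging over the realizations completes the proof.
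\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
To see that (i) implies (iii), take the workforce made up of the two teams in an adjacent exchange and apply Proposition~\ref{prop:two}.

Suppose (ii) holds. Sort the first team with each other team in turn, always keeping the maximum as the first team. It ends with the highest rank in every position. Repeating this with the remaining teams leads to the assortative assignment. Since $\succeq$ is transitive, (i) follows.

It remains to derive (ii) from (iii). Fix $L<H$. In the notation \eqref{eq:ef}, the ratios \eqref{eq:ratios} are
\[
1-e,\qquad \frac{Y}{1-Y}(1-e),\qquad \frac{1-Y}{Y}(f-1),\qquad f-1.
\]
With $\omega=\omega(a\wedge b)$, they are no smaller at $H$ than at $L$ exactly when
\[
e(H)\leq e(L),\quad
e(H)\leq1+\frac{e(L)-1}{\omega},\quad
f(L)\leq1+\frac{f(H)-1}{\omega},\quad
f(L)\leq f(H).
\]
This is \eqref{eq:mult}.

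For $\omega\geq1$ and $s>0$, we have $F_\omega(s)=s$ if $s\leq1$ and $F_\omega(s)=1+(s-1)/\omega$ if $s\geq1$. So $F_\omega(s)$ is positive and nonincreasing in $\omega$. We next check that
\begin{equation}
F_\omega(s)F_\omega(s')\leq F_\omega(ss').
\label{eq:super}
\end{equation}
If $s,s'\leq1$, both sides equal $ss'$. If $s,s'\geq1$, the right side exceeds the left by $(s-1)(s'-1)(\omega-1)/\omega^2$. If $s<1<s'$, the left side is $s(1-1/\omega)+ss'/\omega$. This is at most $ss'$ and at most $1-1/\omega+ss'/\omega$, which proves \eqref{eq:super}.

Take any teams $a$ and $b$. If one is above the other in every position, sorting changes nothing. Otherwise let $z=a\wedge b$, and choose paths $z=a^0,\ldots,a^I=a$ and $z=b^0,\ldots,b^J=b$ that raise one rank by one at each step. The two paths change disjoint sets of positions. Put $z^{i,j}=a^i\vee b^j$. For $1\leq i\leq I$ and $1\leq j\leq J$, the teams $z^{i,j-1}$ and $z^{i-1,j}$ form an adjacent exchange with maximum $z^{i,j}$ and minimum $z^{i-1,j-1}$. Let $e_{ij}$ and $f_{ij}$ be the quantities \eqref{eq:ef} for this exchange. The products telescope, giving
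\[
e=\prod_{i,j}e_{ij},\qquad f=\prod_{i,j}f_{ij}
\]
for the exchange between $a$ and $b$.

Let $\omega=\omega(z)$. By Assumption~\ref{ass:rank}, $\omega(z^{i-1,j-1})\geq\omega$. Condition (iii) and the monotonicity of $F_\omega$ in $\omega$ then give $e_{ij}(H)\leq F_\omega(e_{ij}(L))$ and $f_{ij}(L)\leq F_\omega(f_{ij}(H))$. By \eqref{eq:super},
\[
e(H)\leq\prod_{i,j}F_\omega\bigl(e_{ij}(L)\bigr)\leq F_\omega\bigl(e(L)\bigr),
\]
and in the same way $f(L)\leq F_\omega(f(H))$. Thus \eqref{eq:mult} holds for $a$ and $b$ and for all $L<H$. Proposition~\ref{prop:two} gives (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
(a) For the teams $z+\varepsilon\mathbf 1_i$ and $z+\varepsilon'\mathbf 1_j$ with $\varepsilon,\varepsilon'>0$,
\[
\log e=-\iint A_{ij},\qquad \log f=\iint B_{ij},
\]
where the integrals are over the rectangle with lowest corner $z$ and sides $\varepsilon$ and $\varepsilon'$. Take $\varepsilon'=\varepsilon$, divide the four ratios by $\varepsilon^2$, and let $\varepsilon\to0$. The limits are $A_{ij}$, $OA_{ij}$, $B_{ij}/O$ and $B_{ij}$ at $z$. Proposition~\ref{prop:two} gives necessity.

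For sufficiency, fix $L<H$ and such a rectangle, and let $\omega=\omega(z)$. At each point $v$ of the rectangle the four conditions say that
\[
-A_{ij}(v,H)\leq-\kappa A_{ij}(v,L),\qquad
B_{ij}(v,L)\leq\kappa B_{ij}(v,H)
\]
for $\kappa=1$ and $\kappa=1/\omega(v)$. They then hold for the intermediate value $\kappa=1/\omega$. Integrating gives
\[
e(H)\leq\min\{e(L),\,e(L)^{1/\omega}\},\qquad
f(L)\leq\min\{f(H),\,f(H)^{1/\omega}\}.
\]
Since $s^{1/\omega}\leq1+(s-1)/\omega$ by concavity, \eqref{eq:mult} follows. The ranks in a finite workforce generate a finite grid whose adjacent exchanges are such rectangles. Apply Theorem~\ref{thm:main} to that grid.

(b) Use the notation of Lemma~\ref{lem:pair} with $a=z+\varepsilon\mathbf 1_i$ and $b=z+\varepsilon\mathbf 1_j$. Let $t$ be the likelihood ratio of exactly one pass in the unsorted pair. It lies between $s_{10}$ and $s_{01}$, which lie between $s_{00}$ and $s_{11}$. Hence $\Psi(t)=\max\{\lambda_t(x),\lambda_t(y)\}$, while $\Phi(t)\geq\lambda_t(X)$. As $\varepsilon\to0$, the number $t$ tends to the ratio of $P(1-P)$ at $(z,H)$ to its value at $(z,L)$. Therefore
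\[
\lambda_t(X)-\lambda_t(x)
=\varepsilon\,P(z,H)[1-P(z,H)]\,\frac{\partial\log\omega(z)}{\partial z_j}+o(\varepsilon).
\]
The same holds with $y$ and $i$ in place of $x$ and $j$. Thus $\Phi(t)>\Psi(t)$ for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kremer}]
Each $P(a,\theta)$ is nondecreasing in $\theta$. Raising one rank multiplies $P$ by a nondecreasing function $\alpha\geq1$. It multiplies the odds of a pass by
\[
\frac{\alpha(1-P)}{1-\alpha P}=1+\frac{\alpha-1}{1-\alpha P},
\]
which is nondecreasing in $\theta$. So Assumption~\ref{ass:rank} holds.

In an adjacent exchange, $x=\alpha Y$, $y=\alpha'Y$ and $X=\alpha\alpha'Y$ for two such functions. Then $G_2=0$ and $G_1=Y(\alpha-1)(\alpha'-1)$. The four ratios are
\begin{equation}
0,\qquad 0,\qquad
\frac{(\alpha-1)(\alpha'-1)}{1-X},\qquad
\frac{(\alpha-1)(\alpha'-1)}{1-X}\cdot\frac{Y}{1-Y}.
\label{eq:oring}
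\end{equation}
All are nondecreasing. The result follows from Theorem~\ref{thm:main} and the last paragraph of Section~\ref{sec:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:major}]
Give the provider rank $0$ and the expert rank $1$ in each position. Put $c=r^n$ and $v=\log(q/r)$. A project with $j$ expert tasks passes with probability $P=c\exp(jv)$, which is below one for all real $j\in[0,n]$ and all $q\in(0,1)$. The derivative of its log odds in $v$ is $j/(1-P)\geq0$. The derivative of this expression in $j$ has the sign of $1-c(1-jv)\exp(jv)$, which is positive because $(1-w)\exp(w)\leq1$ for all real $w$. So Assumption~\ref{ass:rank} holds for every $r$.

An adjacent exchange replaces two projects with $j-1$ expert tasks by projects with $j$ and $j-2$, where $2\leq j\leq n$. Its ratios are given by \eqref{eq:oring} with $\alpha=\alpha'=q/r$. The third ratio is $\gamma_j(q)/r^2$, where
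\[
\gamma_j(q)=\frac{(q-r)^2}{1-q^jr^{\,n-j}},\qquad \gamma_2=\gamma.
\]
It is nonnegative, so the fourth ratio is nondecreasing whenever the third is. Taking $j=2$ in Proposition~\ref{prop:two} shows that (ii) and (iii) are equivalent. Clearly (i) implies (ii).

Assume (iii). Every $\gamma_j$ is increasing on $[r,1)$. The function $\gamma$ is strictly decreasing on $(0,r]$, since for $q<r$
\[
\frac{d\log\gamma}{dq}=-\frac{2\,(1-qr^{\,n-1})}{(r-q)(1-q^2r^{\,n-2})}<0.
\]
Any $q<q'$ in $Q$ must therefore have $q'>r$. If $q\geq r$, then $\gamma_j(q)\leq\gamma_j(q')$. If $q<r$, then
\[
\gamma_j(q)\leq\gamma(q)\leq\gamma(q')\leq\gamma_j(q').
\]
Thus every adjacent exchange satisfies the condition of Theorem~\ref{thm:main}, and every sorting step improves information.

Take two projects with $n>k_1\geq k_2\geq1$ expert tasks. Positions do not affect the pass probability, so we may place exactly one of the expert's tasks in the second project outside the positions she holds in the first. Sorting gives projects with $k_1+1$ and $k_2-1$ expert tasks. If an integer vector $k$ majorizes $k'$, it can be reached from $k'$, up to order, by finitely many such transfers \citep[Chapter~5]{MOA2011}. The largest entry never falls along the way, so all entries stay at most $n$. This proves (i).

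For the converse, let $K$ and $K'$ be the sums of the $j$ largest entries of $k$ and $k'$, with $j$ chosen so that $K<K'$. Take $\ell<h$ in $Q$, and put $R=h/\ell$ and $t=R^K$. A failure has likelihood ratio at most one. Under $k$, a report with at most $j$ passes therefore has ratio at most $t$. So $\Phi_k(t)$ is at most the probability of more than $j$ passes at $h$, and
\[
\Phi_k(t)\leq 2^m\max\{1,h/r\}^W c^{\,j+1}.
\]
Under $k'$, the event that the $j$ projects with the most expert tasks all pass gives
\[
\Phi_{k'}(t)\geq c^{\,j}(\ell/r)^{K'}\bigl(R^{K'}-R^K\bigr).
\]
Since $c=r^n$ tends to zero, $\Phi_k(t)<\Phi_{k'}(t)$ for all large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cutoff}]
The function $\gamma$ falls strictly up to $r$ and rises afterwards. This settles the case of an interval. For finite $Q$ it shows that $\gamma$ is nondecreasing on $Q$ exactly when $\gamma(\ell)\leq\gamma(h)$. That inequality holds for $r\leq\ell$ and fails for $r\geq h$. For $\ell<r<h$ it reads $\Lambda_n(r)\geq0$, where
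\[
\Lambda_n(r)=2\log\frac{h-r}{r-\ell}+\log\frac{1-\ell^2r^{\,n-2}}{1-h^2r^{\,n-2}}.
\]
Dropping two nonpositive terms from the derivative gives
\[
\Lambda_n'(r)\leq-\frac{2}{h-r}+\frac{(n-2)h^2r^{\,n-3}}{1-h^2r^{\,n-2}}.
\]
This is negative, because
\[
(n-2)h^2r^{\,n-3}(h-r)\leq h^2\bigl(h^{n-2}-r^{\,n-2}\bigr)<1-h^2r^{\,n-2}.
\]
As $\Lambda_n$ runs from $+\infty$ to $-\infty$, it has a unique zero $r_n^*$, which solves \eqref{eq:cutoff}. For fixed $r$, the second term of $\Lambda_n$ decreases strictly to zero as $n$ grows. Hence $r_n^*$ decreases strictly to the zero of the first term, which is $(\ell+h)/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Discard the projects without the expert, whose verdicts do not depend on $q$. Let $s$ and $s'$ be the numbers of remaining projects in $k$ and $k'$, and put $c=r^n$.

Take $\ell<h$ in $Q$. In both allocations the largest likelihood ratio is $(h/\ell)^W$, attained only when every project passes. The garbling can therefore produce this report of $k'$ only from the same report of $k$. Comparing their probabilities at $\ell$ gives $c^{s'}(\ell/r)^W\leq c^{s}(\ell/r)^W$. Hence $s'\geq s$.

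Every report probability is a polynomial in $q$ of degree at most $W$. The garbling identities hold at more than $W$ points, so they hold for all complex $q$. By the triangle inequality, a stochastic matrix cannot increase the sum of the moduli of a vector's entries. For independent projects this sum is a product over projects. Evaluating at $q=r\exp(\mathrm{i}\varphi)$ and taking logarithms gives
\begin{equation}
\sum_{j=1}^{s'}N(k_j'\varphi)\leq\sum_{j=1}^{s}N(k_j\varphi)
\quad\text{for all real }\varphi,
\label{eq:circle}
\end{equation}
where $N(\varphi)=\log\bigl(c+|1-c\exp(\mathrm{i}\varphi)|\bigr)$. The function $N$ is smooth, even and $2\pi$-periodic. It vanishes at zero and increases strictly on $[0,\pi]$, so its mean is positive. Averaging \eqref{eq:circle} over a period gives $s'\leq s$. Thus $s=s'$, the two sides have the same mean, and \eqref{eq:circle} holds with equality for every $\varphi$.

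Cancel the entries common to $k$ and $k'$, counting multiplicity. Suppose some remain, and let $j_0$ be the smallest. It occurs on one side only. Integrate the equality against $\cos(j_0\varphi)$ over a period. A term $N(j\varphi)$ with $j>j_0$ contributes zero, since its Fourier frequencies are multiples of $j$. Each term $N(j_0\varphi)$ contributes
\[
\int_0^{2\pi}N(\varphi)\cos\varphi\,d\varphi
=-2\int_0^{\pi}N'(\varphi)\sin\varphi\,d\varphi<0.
\]
This is a contradiction, so no entries remain.
\end{proof}

\end{document}
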